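# The Complexity of Portfolio Rebalancing with Fixed Commissions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, assuming the Exponential Time Hypothesis (ETH), the time needed to find the best semi-constant-rebalanced portfolio in hindsight. Such a strategy chooses a portfolio and a set of rebalancing days, and pays a fixed commission for each rebalancing. For $N$ stocks, $T$ days and an input of $L$ bits, we give an algorithm that runs in time $2^{O(N\log^3T)}L^{O(1)}$. Under ETH this exponent is optimal for every fixed $N\ge2$, up to a constant factor independent of $N$. The lower bound holds even for distinguishing markets in which some strategy grows exponentially from markets in which none gains more than one percent, and even if no price moves by more than one percent a day. When $N$ is part of the input, this distinction is NP-hard. The hard instances use prices with polynomially many digits. These results answer two questions of Helmbold, Schapire, Singer and Warmuth.

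# 1 Introduction

We give matching upper and (conditional) lower bounds on the time needed to decide how and when a portfolio should have been rebalanced, if every rebalancing costs a fixed amount. Helmbold, Schapire, Singer and Warmuth [9, Section 6] introduced *semi-constant-rebalanced portfolios* for this setting. These strategies return to one fixed portfolio, but only on a chosen subset of the days. They conjectured that the best subset is computationally hard to find, and asked whether a competitive approximation is hard too. We treat both as questions about computation on a known price sequence.

A small example shows what a fixed commission changes. Suppose that two stocks have prices 1 and 2 and exchange prices every day. An investor who keeps equal amounts in both gains a factor of $5/4$ daily. With a commission of 1, the wealth instead evolves by $W\mapsto\frac54W-1$. A wealth of 4 breaks even, any surplus grows exponentially, and any deficit leads to ruin. Thus a minute difference between two strategies can decide whether there is any growth at all.

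For a given portfolio, dynamic programming finds the best days. The difficulty lies in choosing the portfolio and the days together. We solve this problem in time $2^{O(N\log^3T)}$ times a polynomial in the input length (Theorem 1). For fixed $N$ it is therefore not NP-hard, unless NP has quasi-polynomial algorithms.

Our main result is that, under ETH, the exponent $N\log^3T$ is the right one (Theorem 5 and Corollary 6). Already for two stocks, the running time cannot be reduced to $T^{o(\log^2T)}$ times a polynomial. Approximation does not help: the same bound applies to estimating the best wealth within a factor $2^{\chi T}$, for a small constant $\chi>0$. The hard markets are slight, high-precision perturbations of a price-exchanging market like the one above, with some days repeated.

The proof has two parts. Section 4 encodes a formula with about $\log^3T$ variables per parameter in a graph whose edges carry affine maps. Section 5 shows that a market can simulate such a graph, using one stock more than the number of parameters.

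# 2 Preliminaries

### 2.1 Semi-constant-rebalanced portfolios

A market is a sequence $\mathbf p^0,\dots,\mathbf p^T$ of vectors of $N$ positive rational prices, with $T\ge2$. The ratios $p_i^t/p_i^{t-1}$ are the *price relatives*. We are also given a rational initial wealth $W_0>0$ and a rational commission $c\ge0$.

A semi-constant-rebalanced portfolio (SCRP) consists of a probability vector $\mathbf w$ and a *schedule* $S\subseteq\{1,\dots,T-1\}$. A pair $s<t$ of consecutive elements of $\{0\}\cup S\cup\{T\}$ is a *step*. On each step the wealth changes by

$$W_t=W_s\sum_i w_i\frac{p_i^t}{p_i^s}-c, \tag{1}$$

except that no commission is due on day $T$. A nonpositive wealth stays nonpositive, so no separate rule for ruin is needed.

The commission is charged once per rebalancing. For two stocks this is equivalent to charging $c/2$ per purchase or sale, as in [9]. Indeed, a rebalancing with fewer than two transactions increases neither holding and can be omitted.

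For fixed $\mathbf w$, the right side of (1) increases with $W_s$. Maximizing over $s$ for $t=1,\dots,T$ in turn therefore gives the best schedule. If $c=0$ and $N$ is fixed, this also gives a polynomial-time approximation scheme. A grid of mesh about $\epsilon/(NT)$ contains a portfolio $\mathbf w'\ge(1-\epsilon/T)\mathbf w$, which loses at most a factor $1-\epsilon$. The hardness of approximation for fixed $N$ is thus caused by the commission.

### 2.2 Computational assumptions

Numbers are written in binary, $L$ is the length of the input, and $\log$ has base 2. ETH [10] asserts that, for some $\alpha_0>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{\alpha_0n})$. We use one result from real algebraic geometry.

**Fact** [1, Chapter 13]. *Consider $s$ polynomials in $N$ variables, of degree at most $D\ge2$, with integer coefficients of at most $\tau$ bits. They realize at most $(sD)^{O(N)}$ sign vectors on $\mathbb R^N$. These can be listed, each with a real algebraic point realizing it, in time $(sD)^{O(N)}\tau^{O(1)}$.*

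### 2.3 Related work

Cover [5] and Helmbold et al. [9] compete on-line with the best constant-rebalanced portfolio when trading is free. Blum and Kalai [3] allow proportional commissions. Kozat and Singer [11] give on-line algorithms for semi-constant rebalancing with proportional commissions. These papers do not settle the complexity of finding the best SCRP with a fixed commission.

The closest techniques concern shortest paths whose edge weights depend linearly on a parameter. Gusfield [8] showed that $n^{O(\log n)}$ paths cover all parameter values in a graph with $n$ vertices. Carstensen [4] showed that this many can be necessary. Mulmuley and Shah [13] simplified her construction, and Gajjar and Radhakrishnan [6] made it planar. These constructions count optimal paths, which does not by itself show that optimizing over the parameter is hard. Lemma 2 below adapts their recursion, with three copies and a row index, so that the relevant paths lie exactly on a parabola.

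Paths that compose functions, instead of adding weights, were studied by Lueker, Megiddo and Ramachandran [12] and by Gajjar et al. [7]. Our algorithm combines the path doubling of [8, 12] with a standard subdivision of the parameter space, and we claim no novelty for either device. The pattern in Lemma 3 of computing a value, using it and then erasing it is familiar from register programs such as those of Ben-Or and Cleve [2].

# 3 An algorithm for the best rebalancing days

The algorithm builds a short list of schedules that contains an optimal one for every portfolio.

**Theorem 1** *Given a market, $W_0$, $c$ and a positive rational target, one can decide in time $2^{O(N\log^3T)}L^{O(1)}$ whether some SCRP ends with at least the target wealth, and find one if so.*

**Proof** Charge the commission on day $T$ as well, and lower the target by $c$. A *route* $P$ from $s$ to $t$ is an increasing sequence of days with these endpoints. It acts on wealth by $W\mapsto A_P(\mathbf w)W-B_P(\mathbf w)$, where $A_P>0$ and $B_P$ are polynomials of degree at most $T$.

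Fix $\mathbf w$, and let $F^j_{st}(W)$ be the maximum of these maps over routes with at most $2^j$ steps. This function is increasing, convex and piecewise linear on $\mathbb R$, and

$$F^{j+1}_{st}=\max\Big\{F^j_{st},\ \max_{s<r<t}F^j_{rt}\circ F^j_{sr}\Big\}.$$

A composition or maximum of such functions has no more pieces than its constituents have together. Hence $F^j_{st}$ has at most $(2T)^j$ pieces.

A *table* of level $j$ lists at most $(2T)^j$ routes for each pair $s<t$. It is *correct* for $\mathbf w$ if the listed routes have upper envelope $F^j_{st}$ for all $s,t$. We compute at each level a family of tables that contains a correct one for every portfolio. At level 0 a single table suffices.

Given a table of level $j$, take as candidates its routes and all concatenations of two of them. The candidates needed for the upper envelopes are determined by the signs of

$$A_P-A_{P'},\qquad B_P-B_{P'},\qquad \det\begin{pmatrix}1&A_P&B_P\\1&A_{P'}&B_{P'}\\1&A_{P''}&B_{P''}\end{pmatrix},$$

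over candidates with the same endpoints. (Of several identical lines we keep the first.) These are $(2T)^{O(j+1)}$ polynomials of degree $O(T)$.

Substitute $w_i=v_i^2$, adjoin the polynomial $\sum_i v_i^2-1$, and use the Fact to list the sign vectors realized by portfolios. For each sign vector, form the lists of needed candidates, and discard the result if a list has more than $(2T)^{j+1}$ members. If the old table is correct for $\mathbf w$, then the table given by the sign vector of $\mathbf w$ is kept and is correct for $\mathbf w$.

Each table of level $j$ has $(2T)^{O(N(j+1))}$ successors. The number of tables at level $\lceil\log T\rceil$ is therefore

$$\prod_{j<\lceil\log T\rceil}(2T)^{O(N(j+1))}=2^{O(N\log^3T)}.$$

For every route from 0 to $T$ in these tables, apply the Fact again to test whether some portfolio reaches the target. All coefficients have $L^{O(1)}$ bits, and the time bound follows. ■

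Binary search on the target finds the best wealth to within a factor $1+2^{-L}$ in the same time.

# 4 Encoding formulas by networks

A *network* is a layered directed graph with one vertex in its first layer (the source) and one in its last (the sink). It has real parameters $\lambda_1,\dots,\lambda_d$. Each edge $e$ updates a *score* $u$ by

$$u\mapsto a_eu+g_e,\qquad g_e=-\kappa_e\lambda_i^2+b_e\lambda_i+c_e,$$

where the index $i$ depends on $e$, the coefficients are rational, $a_e>0$ and $\kappa_e\ge0$. The *output* of a source-sink path is its final score when the initial score is $-\lambda_1^2$.

Our aim is to store $k^3$ bits in each parameter using $2^{O(k)}$ edges. We begin with $k^2$ bits.

### 4.1 Paths on a parabola

Given edge weights $m_e$ and $q_e$, let $m(P)$ and $q(P)$ be their sums along a path $P$. Put $X(P)=q(P)-m(P)^2$, and call $P$ *exact* if $X(P)=0$.

**Lemma 2** *For $k\ge1$ one can construct in time $2^{O(k)}$ a layered graph with rational weights, and a rational $\gamma\in[2^{-O(k^2)},1]$, such that its source-sink paths have the following properties.*

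1. *Along every path, $\sum|m_e|\le1$ and $\sum|q_e|\le1$.*
2. *Every inexact path has $X(P)\ge\gamma$.*
3. *The exact paths correspond bijectively to labels in $\{0,1\}^{k^2}$, and their values of $m$ differ pairwise by at least $\gamma$.*
4. *Any one bit can be prescribed: deleting suitable edges removes precisely the exact paths whose label has the other value of that bit.*

**Proof** Let $n=2^k$, $R=kn$ and $\beta=1/(20R)$. For $|\theta|\le3\beta^{j+1}$ we define a graph $\mathcal G_j(\theta)$ whose layers are indexed by *rows* $0,\dots,R$.

In $\mathcal G_0(\theta)$, row $x$ is joined to row $x$ by an edge with $m_e=\theta x$ and $q_e=\theta^2x^2$. For $j\ge1$ put

$$\theta'=\tfrac32(\theta-\beta^j),\qquad\theta''=3\beta^j,$$

so that $\beta^j\le|\theta'|\le2\beta^j$. Place $\mathcal G_{j-1}(\theta')$, $\mathcal G_{j-1}(\theta'')$ and $\mathcal G_{j-1}(\theta')$ in sequence, and divide all their weights by 3. Whenever $0\le y-x<n$, link exit row $x$ of the first copy to entry row $y$ of the second, and exit row $y$ of the second to entry row $x$ of the third. Both links have

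$$m_e=0,\qquad q_e=-(\theta'x-\theta''y)^2/9.$$

We claim that a path entering $\mathcal G_j(\theta)$ at row $x$ either has $X\ge\beta^{2j}/9$ or is exact. In the exact case it leaves at row $x$, it is determined by $x$ and digits $r_1,\dots,r_j\in\{0,\dots,n-1\}$, and

$$m=\theta x+\sum_{i\le j}\beta^ir_i. \tag{2}$$

This is clear for $j=0$. For $j\ge1$, let $m_i$ and $X_i$ be the values for the three subpaths before division by 3. Then

$$X=\frac{X_1+X_2+X_3}{3}+\frac19\sum_{i<i'}(m_i-m_{i'})^2+(\text{the two link weights}). \tag{3}$$

Since $|\theta'x-\theta''y|\le5R\beta^j=\beta^{j-1}/4$, the links contribute at least $-\beta^{2j-2}/72$. There are three cases.

* If a subpath is inexact, the first term of (3) is at least $\beta^{2j-2}/27$. Hence $X\ge\beta^{2j}/9$.
* If all three are exact but their digits differ, then two of the digit sums differ by at least $(1-n\beta)\beta^{j-1}\ge0.95\beta^{j-1}$. The second term is then at least $(0.7)^2\beta^{2j-2}/9$, and again $X\ge\beta^{2j}/9$.
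* Otherwise the subpaths are exact with equal digits, and enter at rows $x,y,z$. The links cancel two of the three squares, leaving $X=\theta'^2(x-z)^2/9$. This is at least $\beta^{2j}/9$ unless $z=x$. If $z=x$, then (2) holds with $r_j=y-x$.

This proves the claim. By the same induction, all digit strings occur when $x\le R-jn$.

Take $\mathcal G_k(0)$, keep only row 0 of its first layer, and join its last layer to a sink by edges of weight zero. Properties 2 and 3 hold with $\gamma=\beta^{2k}/9$. Along any path,

$$\sum|m_e|\le3\beta R,\qquad\sum|q_e|\le(3\beta R)^2+\sum_{j\ge1}\beta^{2j-2}/72,$$

which gives Property 1. Finally, the digit $r_j$ of an exact path is determined by its first link of level $j$, which gives Property 4. ■

### 4.2 Using the score as a register

The multipliers $a_e$ allow a second recursion, in which each level reads $k^2$ bits. The graphs below do not depend on their coefficients. We can therefore fix in advance a bound $E\ge2^k$ on the numbers of vertices and edges of the final network, and we may take $E$ larger than any given constant. Put

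$$\kappa=4^{-E},\qquad\omega_j=(\kappa\gamma)^{3\cdot6^{k-j}},\qquad s_0=1,\qquad s_j=\omega_j^2s_{j-1}.$$

Note that $\omega_{j-1}=\omega_j^6$.

A *decoder* of level $j\le k$ has one parameter $\lambda$. It is specified by a list of $2^j$ weights, each at least $\kappa$, with total $K\le2$. At level 0 it is the single edge $u\mapsto u-K\lambda^2$. At level $j\ge1$, let $K_1$ and $K_2$ be the totals of the two halves of the list, and set

$$\tau=\omega_js_{j-1},\qquad h_i=\frac{\tau}{2K_i},\qquad\mu=2K\omega_j,$$

so that $\mu\tau=2Ks_j$. The decoder consists of three parts in series:

1. the decoder of level $j-1$ for the first half of the list, with parameter $\lambda-h_1$, followed by an edge adding $K_1h_1^2$;
2. the graph of Lemma 2, with edge maps $u\mapsto(1+\mu m_e)u-Ks_j^2q_e$;
3. the decoder of level $j-1$ for the second half, with parameter $\lambda+h_2$, followed by an edge adding $K_2h_2^2$.

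The first part writes the undecoded remainder of $\lambda$ into the score, the second reads it, and the third erases it.

At level 0 we call the only path *exact*, with empty label and *position* 0. At level $j$, a path is exact if it uses exact paths with the same label in parts 1 and 3, and an exact path $Q$ in part 2. Its label is their common label followed by that of $Q$. Its position is their common position plus $s_jm(Q)$.

Every label in $\{0,1\}^{jk^2}$ occurs once, and positions lie in $[-1,1]$. Distinct labels have positions at least $\gamma s_j$ apart, as one sees from the first block of $k^2$ bits in which they differ. Any one bit can still be prescribed by deleting edges.

**Lemma 3** *There is an absolute constant $C$ such that every path through a decoder of level $j$ acts as $u\mapsto au+g(\lambda)$ with $|a-1|\le C\omega_j$. Furthermore, for all real $\lambda$, an exact path with position $z$ satisfies*

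$$|g(\lambda)+K(\lambda-z)^2|\le C\omega_j\big(s_j^2+(\lambda-z)^2\big),$$

*and an inexact path satisfies $g(\lambda)\le-\kappa\gamma s_j^2/2$.*

**Proof** We use induction on $j$, the case $j=0$ being trivial. For large $E$, the statement at level $j$ implies

$$g\le C\omega_js_j^2\ \text{ for every path},\qquad g\le-\frac{\kappa\gamma^2s_j^2}{40}\ \text{ if the path is inexact or }|\lambda-z|\ge\frac{\gamma s_j}4. \tag{4}$$

In the inductive step we use $C\omega_{j-1}\le\omega_j^5$, so the implied constants below do not depend on $C$.

Let $(a_1,g_1)$ and $(a_2,g_2)$ describe the paths through the two smaller decoders, at their shifted parameters. By Property 1 of Lemma 2, the path $Q$ in part 2 acts as $u\mapsto a_Qu+c_Q$, where

$$a_Q=1+\mu m(Q)+O(\mu^2),\qquad c_Q=-Ks_j^2\big(q(Q)+O(\mu)\big).$$

Thus $a=a_1a_Qa_2=1+O(\omega_j)$, and

$$g=a_2a_Q(g_1+K_1h_1^2)+a_2c_Q+g_2+K_2h_2^2. \tag{5}$$

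Suppose first that one of the two smaller paths is inexact, or that their labels differ. Since $h_i\le\gamma s_{j-1}/8$, the second bound of (4), at level $j-1$, applies to at least one of them. Also $K_ih_i^2\le\omega_js_{j-1}^2$. Hence

$$g\le\big(-\kappa\gamma^2/80+O(\omega_j)\big)s_{j-1}^2\le-\kappa\gamma s_j^2/2.$$

Otherwise both are exact, with a common position $z'$. Let $r=\lambda-z'$ and $\mathcal E=\omega_j(s_j^2+r^2)$. Since $\omega_j^5(s_{j-1}^2+r^2)\le\mathcal E$, the inductive hypothesis gives

$$g_1+K_1h_1^2=\tau r-K_1r^2+O(\mathcal E),\qquad g_2+K_2h_2^2=-\tau r-K_2r^2+O(\mathcal E).$$

For the same reason, replacing $a_2$ by 1 changes (5) by $O(\mathcal E)$. The quantities $\mu^2\tau|r|$, $\mu r^2$ and $\mu s_j^2$ are also $O(\mathcal E)$. Using $\mu\tau=2Ks_j$, we obtain

$$\begin{aligned}g&=-Kr^2+2Ks_jm(Q)\,r-Ks_j^2q(Q)+O(\mathcal E)\\&=-K\big(r-s_jm(Q)\big)^2-Ks_j^2X(Q)+O(\mathcal E).\end{aligned}$$

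Finally, $\mathcal E\le3\omega_j\big(s_j^2+(r-s_jm(Q))^2\big)$. If $X(Q)=0$, this is the bound for exact paths. If $X(Q)\ge\gamma$, it gives the bound for inexact paths. ■

### 4.3 Checking the clauses

**Theorem 4** *From a 3-CNF formula with at most $dk^3$ variables and no repeated clauses, one can compute in time $(d2^k)^{O(1)}$ a rational $\Delta>0$, an integer $E$ larger than any prescribed constant, and a network with $d$ parameters. The network has at most $E$ vertices and at most $E$ edges, and $|a_e-1|,\kappa_e\le4^{-E}$ for all $e$. Furthermore:*

1. *If the formula is satisfiable, some path has output at least $\Delta$ for some $\lambda\in[-1,1]^d$.*
2. *Otherwise every path has output at most $-\Delta(1+\lambda_1^2)$ for every $\lambda\in\mathbb R^d$.*

**Proof** Assign at most $k^3$ variables to each parameter, and read labels as truth assignments. All decoders below have level $k$.

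The network is a series of blocks. The first is a decoder for $\lambda_1$ with weights $(1,\kappa,\dots,\kappa)$. Its first edge adds $-(\lambda_1-h)^2$ for some $|h|\le1$. We remove the term $-\lambda_1^2$ from this edge, since the initial score supplies it.

Each clause contributes a further block, made of one decoder for each literal, joined in parallel. The decoder for a literal uses the parameter of its variable, has all weights equal to $\kappa$, and has that variable prescribed so as to make the literal true.

The bounds on $a_e$ and $\kappa_e$ hold by construction. Every product of multipliers along a path lies in $[1/2,2]$. The output is therefore a combination of the functions $g$ of the blocks, with coefficients in $[1/2,2]$. Put $\Delta_0=\kappa\gamma^2s_k^2/400$, and note that $2EC\omega_ks_k^2\le\Delta_0$.

Given a satisfying assignment, set each parameter to the position of its label and follow exact paths through true literals. By Lemma 3 the output is at least $-\Delta_0$.

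If the formula is unsatisfiable, then every path is inexact in some block or uses two different labels for one parameter. In either case the second bound of (4) applies to some block. The output is then at most $-5\Delta_0+\Delta_0$.

Append an edge adding $2\Delta_0$. The two bounds become $\Delta_0$ and $-2\Delta_0$. The first edge and the initial score together contribute at most $1-\lambda_1^2/2$, and every other edge has $g_e\le1$. So every output is also at most $2E-\lambda_1^2/4$. Averaging this bound, with weight $\Delta_0/(8E)$, against $-2\Delta_0$ proves the theorem with $\Delta=\Delta_0/(32E)$.

There are $O((dk^3)^3)$ clauses, so $E=(d2^k)^{O(1)}$. All coefficients have $(6^kE)^{O(1)}$ bits. ■

# 5 Encoding networks by markets

We now realize the network in a market. The portfolio will supply the parameters, the schedule will supply the path, and the surplus over break-even wealth will be the score.

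**Theorem 5** *For every $\sigma\in(0,1)$ there is $\chi>0$ with the following property. For all $d,k\ge1$, a 3-CNF formula with at most $dk^3$ variables and no repeated clauses can be transformed in time $(d2^k)^{O(1)}$ into an initial wealth $W_0$ and a market with $d+1$ stocks and commission 1. All price relatives lie in $[1-\sigma,1+\sigma]$, and every stock ends at its initial price. Furthermore:*

1. *If the formula is satisfiable, some SCRP ends with wealth at least $2^{\chi T}W_0$, and $2^{\chi T}>2$.*
2. *Otherwise every SCRP ends with wealth at most $(1+\sigma)W_0$.*

The proof occupies Sections 5.1 to 5.4. Implied constants may depend on $\sigma$. We start from the network of Theorem 4, with $E$ sufficiently large in terms of $\sigma$. We write "poly" for a polynomial in $E$ and the bit lengths of the network and of $\Delta$.

### 5.1 The break-even wealth

Fix $H\in(1,1+\sigma/2]$ with $\sqrt H$ rational. Number the stocks $0,\dots,d$, and put

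$$w=w_1+\dots+w_d,\qquad w^*=\frac1{1+\sqrt H}\in\Big(\frac25,\frac12\Big),\qquad y=w-w^*.$$

The final wealth is continuous in $\mathbf w$, so we may assume that $0<w<1$.

On day $t$, stock 0 has price $1/f_t$, and for now all other stocks have price $\rho_t/f_t$. Measure wealth in shares of stock 0, as $V_t=f_tW_t$. Then (1) becomes

$$V_t=A_{st}V_s-f_t,\qquad A_{st}=1-w+wx_{st},\qquad x_{st}=\rho_t/\rho_s.$$

We are thus free to choose a *ratio* $\rho_t>0$ and a *fee* $f_t>0$ for each day.

The break-even wealth is $V^\circ(\rho)=1/w+\rho/(1-w)$. Direct expansion gives

$$A_{st}V^\circ(\rho_s)=V^\circ(\rho_t)+(1-\rho_s)(x_{st}-1).$$

The last term does not depend on $w$, so a single fee can cancel it for all portfolios at once.

We also give each day an *offset* $\nu_t$, and define the *surplus* $U_t=V_t-V^\circ(\rho_t)-\nu_t$. It satisfies

$$U_t=A_{st}U_s+D_{st}+\nu_s(x_{st}-1)\,y, \tag{6}$$

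where

$$D_{st}=\Phi_s(\rho_t)-\nu_t-f_t,\qquad\Phi_s(\rho)=(1-\rho_s)\Big(\frac\rho{\rho_s}-1\Big)+\nu_s\Big(1-w^*+\frac{w^*\rho}{\rho_s}\Big).$$

Let $\bar f=(1-1/H)(H^2-1)\le\sigma^2/2$. Days 0 and $T$ have $\rho=H$, $f=\bar f$ and $\nu=0$, so their prices agree. For the analysis we pretend that $2\bar f$ shares are deducted on day $T$, so that $D_{sT}=\Phi_s(H)-2\bar f$. We restore them at the end. Taking $V_0=(1+\sqrt H)^2$ gives

$$U_0=-\frac{(1+\sqrt H)^2y^2}{w(1-w)}\le-16y^2. \tag{7}$$

Near $y=0$ we have $U_0=-C_*y^2+O(|y|^3)$ for a rational constant $C_*>0$.

### 5.2 A coarse market

Let $\eta=E^{-4}$ and $\epsilon=E^{-12}$.

**The days.** Replace each edge $e=(v,v')$ by a *chain* $v\to e_1\to e_2\to e_3\to v'$, and add a loop at the sink. We speak of *nodes* and *arcs* in this graph, and of vertices and edges in the original network.

Within layer $\ell\ge0$, number the vertices from 0 and the outgoing edges from 1. If $v$ is vertex $i$ and $e$ is edge $j$, give $v,e_1,e_2,e_3$ the *ranks* $10E^2\ell$ plus, respectively,

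$$i,\qquad Ej,\qquad E^2+Ej,\qquad6E^2-2Ej-i.$$

The ranks are distinct and increase along chains. The sum of these four ranks depends only on $\ell$.

List the nodes by rank. Each node receives a *high day*, followed by one *low day* for each outgoing arc. The source is day 0. The two days of the sink and its loop are repeated many times, forming the *tail*, and then comes day $T$. At most $8E$ days precede the tail.

**Addresses.** At $w=w^*$, the two steps from ratio $1/H$ to ratio $\rho$ and back have the combined factor

$$R(\rho)=1+w^*(1-w^*)\big(H\rho+(H\rho)^{-1}-2\big).$$

We have $R'(H)>0$. Give each node $v$ a rational *address* $r_v$ near $H$ with

$$|\ln R(r_v)-\ln R(H)-\eta\,\mathrm{rank}(v)|\le\epsilon,$$

taking $r_v=H$ at the source. All addresses are $H+O(1/E)$, and they increase with rank by gaps of $\Omega(\eta)$. Let $r_*$ be the address of the sink.

**Low days.** For a low day $s$ whose arc ends at node $v$, choose $\rho_s$ and $\nu_s$ so that, identically in $\rho$,

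$$\Phi_s(\rho)=(1-1/H)(H\rho-1)+\epsilon\big((\rho-r_*)^2-(\rho-r_v)^2\big). \tag{8}$$

The right side is affine. Writing it as $(\alpha_1-1)\rho+\alpha_2-1$, the conditions are

$$\alpha_1\rho_s-w^*\nu_s=1,\qquad\rho_s+(1-w^*)\nu_s=\alpha_2.$$

This linear system has a solution with $\rho_s=1/H+O(\epsilon)$ and $\nu_s=O(\epsilon)$. If the arc ends at the sink, then $\rho_s=1/H$ and $\nu_s=0$ exactly.

**Ratios of high days.** Initially give each high day its address as its ratio. Up to a factor $1+O(\epsilon)$, the product $R(r_v)R(r_{e_1})R(r_{e_2})R(r_{e_3})$ equals a rational $\Pi_\ell\in[1,2]$ that depends only on the layer. For a vertex $v$ in layer $\ell$, put

$$G_v=\frac{1-w^*+w^*Hr_v}{1-w^*+w^*H^2}\,\Pi_0\cdots\Pi_{\ell-1}\in[1,2^{E+1}].$$

At $y=0$, the product of the eight factors $A_{st}$ along the chain of $e$ is $(1+O(\epsilon))G_{v'}/G_v$. Its logarithmic derivative with respect to $\rho_{e_3}$ is $\Omega(1)$, and $|a_e-1|\le\epsilon$. By bisection we can therefore move $\rho_{e_3}$ by $O(\epsilon)$ so that this product becomes

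$$a'_e\,G_{v'}/G_v, \tag{9}$$

where $a'_e$ approximates $a_e$ to any desired accuracy $2^{-\mathrm{poly}}$.

**Legal steps and fees.** A step is *legal* if it goes from a day of a node to a day of an arc leaving it, or from a day of an arc to a day of the node where it ends. All other steps are illegal, including those into day $T$.

For $0<t<T$, we define $f_t$ from the ratios and offsets so that $D_{st}=0$ on legal steps. This is consistent, because all legal predecessors of a day have the same function $\Phi_s$. For a node with no entering arc we use (8) just the same.

**Offsets of high days.** All high days have offset zero, except those of the nodes $e_2$ and $e_3$. By (6), the chain of $e$ acts as

$$U_{v'}=M_e(y)U_v+\Psi_e(y),\qquad\Psi_e(y)=y\big(P_0(y)+\nu_{e_2}P_2(y)+\nu_{e_3}P_3(y)\big).$$

These polynomials have bounded degree. The term $P_0$ comes from the low days and has coefficients $O(\epsilon)$, while $|P_3(0)|=\Theta(1)$.

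The quotient $P_2/P_3$ is a constant of magnitude $\Theta(1)$ times the factors for the steps into and out of $e_3$. At $y=0$, the product of these two factors has derivative

$$(1-2w^*)(H-1/H)^2+O(1/E)=\Omega(1).$$

Prescribing the coefficients of $y$ and $y^2$ in $\Psi_e$ is therefore a linear system for $\nu_{e_2},\nu_{e_3}$ with bounded inverse. We make the coefficient of $y$ zero. We make that of $y^2$ equal to $-C_*G_{v'}\kappa_e$ if $e$ uses $\lambda_1$, and zero otherwise. Since $G_{v'}\kappa_e\le\epsilon$, all offsets are $O(\epsilon)$, and

$$\Psi_e(y)=O(\epsilon y^2)\qquad(|y|\le1). \tag{10}$$

The fees are now $\bar f+O(1/E)$ on high days and $\bar f/H+O(1/E)$ on low days. So all price relatives are within $O(1/E)$ of $H$, $1$ or $1/H$.

### 5.3 Illegal steps lose

We claim that every illegal step has

$$D_{st}\le-\Omega(\epsilon\eta^2). \tag{11}$$

There are four kinds of illegal step.

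* Between two high days or two low days, $\Phi_s(\rho_t)=O(1/E)$ while $f_t=\Omega(1)$.
* On a step into day $T$, we have $\Phi_s(H)\le\bar f+O(1/E)$.
* From an arc ending at $v'$ to a node $v\ne v'$, Equation (8) gives $D_{st}=\epsilon\big((\rho_t-r_v)^2-(\rho_t-r_{v'})^2\big)\le-\Omega(\epsilon\eta^2)$.
* From a node $v'$ to an arc leaving $v\ne v'$, the order of the days implies that $v'$ has lower rank than $v$. The first term of $\Phi_s(\rho_t)$ has derivative $1-\rho_t/\rho_s^2=\Omega(1)$ in $\rho_s$. Hence $D_{st}\le-\Omega(\eta)+O(\epsilon)$.

Fix a schedule. Its *exit day* is its first day in the tail, or day $T$ if there is none. Call the schedule legal if all its steps up to the exit day are legal. It then follows a source-sink path of the network.

Let $\Gamma_t$ be the product of the factors $A$ along the schedule up to day $t$, and put $Z_t=U_t/\Gamma_t$. The inequality of arithmetic and geometric means gives $A_{st}\ge x_{st}^w$. Therefore

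$$\Gamma_t/\Gamma_s\ge(\rho_t/\rho_s)^w\ge1/3\quad(s<t),\qquad\Gamma_T\ge1. \tag{12}$$

Each single factor is at most 3. Write $Z$ for the value of $Z_t$ on the exit day. We show that

$$Z\le U_0+O(E\epsilon)\ \text{ always},\qquad Z\le-15y^2\ \text{ if legal},\qquad Z\le-2^{-O(E)}\ \text{ if illegal}. \tag{13}$$

The first bound follows from (6), (12) and $D_{st}\le0$. The second follows from (7), (10) and (12), and it holds at every vertex reached by legal steps.

For the third, let $t$ be the day on which the first illegal step ends. At most eight steps separate it from the last vertex reached legally. Every day of the schedule after that vertex therefore has $\Gamma=\Omega(\Gamma_t)$. By (6) and (11),

$$Z\le-15y^2+\frac{O(E\epsilon|y|)-\Omega(\epsilon\eta^2)}{\Gamma_t}\le\frac{-5y^2+O(E\epsilon|y|)-\Omega(\epsilon\eta^2)}{\Gamma_t}.$$

The first two terms of the last numerator sum to at most $O(E^2\epsilon^2)=o(\epsilon\eta^2)$. Since $\Gamma_t\le3^{8E+1}$, this proves (13).

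### 5.4 Inserting the remaining coefficients

For a small $\delta>0$, to be chosen last, associate with each portfolio the parameters

$$\lambda_1=y/\delta,\qquad\lambda_i=8dw_i-1\quad(2\le i\le d).$$

We perturb the interior days of each chain so that its additive term becomes

$$\Psi_e=C_*G_{v'}\,\delta^2g_e(\lambda)+(\text{terms of order at least three in }y,\delta). \tag{14}$$

**Edges that use $\lambda_1$.** Here $\delta^2g_e=-\kappa_ey^2+b_e\delta y+c_e\delta^2$, and the first term is already present. Let $A'$ and $A''$ be the last two factors of the chain. Lowering the fees of $e_3$ and of the following low day by $\phi$ and $\phi'$ adds $A''(\phi A'+\phi')$ to $\Psi_e$. Since $A'$ is a nonconstant affine function of $y$, we can arrange that

$$\phi A'(y)+\phi'=C_*G_{v'}(b_e\delta y+c_e\delta^2)/A''(0).$$

This gives (14).

**Edges that use $\lambda_i$ with $i\ge2$.** Write $C_*G_{v'}g_e=-k_2w_i^2+k_1w_i+k_0$, where $k_2\ge0$. We insert $k_0\delta^2$ through the last fee, as above.

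Next, multiply the price of stock $i$ on days $e_1,e_2,e_3$ by $1+\xi_1$, $1+\xi_2$, $1+\xi_3$. This adds $w_ix_{st}\xi_j$ to the factor for the step into $e_j$, and subtracts $w_ix_{st}\xi_j/(1+\xi_j)$ from the factor for the step out of it. Up to terms of third order in $(y,\xi)$, the change in $\Psi_e$ is therefore

$$w_i\big(\Lambda_0(\xi)+y\Lambda_1(\xi)+Q_1(\xi)\big)+w_i^2Q_2(\xi),$$

where $\Lambda_0,\Lambda_1$ are rational linear forms and $Q_1,Q_2$ are rational quadratic forms on $\mathbb R^3$. Choose a nonzero rational $\zeta$ with $\Lambda_0(\zeta)=\Lambda_1(\zeta)=0$. We need two facts, both evaluated at $y=0$ and $U_v=0$, where all wealths along the chain are positive.

First, $\Lambda_0\ne0$. Let $x>1>x'$ be the values of $x_{st}$ into and out of $e_3$, let $A,A'$ be the corresponding factors, and let $V$ be the wealth on the preceding day of the chain. The coefficient of $\xi_3$ in $\Lambda_0$ is a positive multiple of

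$$VxA'-(VA-f_{e_3})x'\ge V(1-w^*)(x-x')>0.$$

Second, $Q_2(\zeta)<0$. Let $J(\theta)$ be the wealth at $v'$ when the factors into and out of each $e_j$ are changed by $+x_{st}\theta\zeta_j$ and $-x_{st}\theta\zeta_j$. Then $J'(0)=\Lambda_0(\zeta)=0$ and $J''(0)=2Q_2(\zeta)$. Follow $(\ln V)''$ at $\theta=0$ along the chain. It starts at zero. Multiplication by a positive affine function does not increase it, and decreases it strictly if the function is nonconstant. Subtracting a fee preserves both its nonpositivity and its negativity, because $\ln(V-f)$ is a concave function of $\ln V$ with positive derivative. Hence $(\ln J)''(0)<0$, and so $Q_2(\zeta)<0$.

Now take $\xi=\delta\theta\zeta+\delta^2\zeta'$. Here the rational $\theta$ is chosen so that $\theta^2Q_2(\zeta)$ approximates $-k_2$, and $\zeta'$ solves $\Lambda_0(\zeta')=k_1-\theta^2Q_1(\zeta)$. This gives (14), apart from an error in $k_2$ that can be made as small as any desired $2^{-\mathrm{poly}}$.

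**Choice of precision.** For $i\ge2$ we have $|\lambda_i|\le8d$. We can therefore approximate the numbers $a_e$ in (9), and the numbers $k_2$, so closely that no output of the network changes by more than $\Delta(1+\lambda_1^2)/4$. These choices do not depend on $\delta$. Let $\mathrm{out}(P,\lambda)$ denote the output after these changes.

We keep the definitions of $U_t$ and $Z_t$, with the unperturbed $\Gamma_t$. There is a computable $B=2^{\mathrm{poly}}$, independent of $\delta$ and of the length of the tail, with the following two properties for $\delta\le1/B$.

* For every schedule and portfolio, the perturbation changes $Z$ by at most $B\delta$. This holds because at most $8E+1$ bounded factors and fees are involved, each changed by at most $2^{\mathrm{poly}}\delta$.
* For a legal schedule following $P$, and $|y|\le1/B$, the surplus $U$ on the exit day satisfies
$$\big|U-C_*G_{\rm sink}\,\delta^2\,\mathrm{out}(P,\lambda)\big|\le B(|y|+\delta)^3. \tag{15}$$

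To see (15), use induction along $P$, starting from the expansion of (7). The surplus at each vertex is of second order in $(y,\delta)$. Up to third-order terms, each chain multiplies it by (9) and adds (14). The remainders are uniformly bounded as claimed, since the chain maps are rational functions of bounded degree, with coefficients of size $2^{\mathrm{poly}}$ and denominators bounded away from zero.

Finally, choose $\delta=2^{-\mathrm{poly}}$ sufficiently small in terms of $B$, $\Delta$ and $E$. The price relatives then lie in $[1-\sigma,1+\sigma]$.

**Satisfiable formulas.** Take $P$ and $\lambda\in[-1,1]^d$ from Theorem 4. These parameters come from a portfolio, since $w_2+\dots+w_d\le1/4<w$. By (15), following $P$ reaches the first day of the tail with surplus $\Omega(\Delta\delta^2)$.

Now rebalance on every day of the tail. There $D_{st}=\nu_s=0$, so every two days multiply the surplus by $1+\Omega(1)$. Let the length of the tail be a large constant times $E+\log(1/(\Delta\delta^2))$. The final wealth is then at least $2^{\chi T}W_0>2W_0$, with $\chi>0$ depending only on $\sigma$.

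**Unsatisfiable formulas.** We claim that $Z\le0$ for every SCRP. For illegal schedules, and for legal schedules with $y^2\ge B\delta$, this follows from (13). In the remaining case,

$$\delta^2\,\mathrm{out}(P,\lambda)\le-\Delta(\delta^2+y^2)/2,$$

which dominates the error in (15). By (13) we also have $Z\le U_0+\bar f$.

After the exit day, $Z_t$ cannot increase, because $\nu_s=0$ and $D_{st}\le0$. Since $Z_T\le0$ and $\Gamma_T\ge1$, it follows that $U_T\le Z_T\le U_0+\bar f$. Restoring the pretended deduction, the final wealth in shares of stock 0 is at most

$$U_0+\bar f+V^\circ(H)+2\bar f=V_0+3\bar f\le(1+\sigma)V_0.$$

Stock 0 ends at its initial price, so the same ratio holds for $W_T/W_0$. The whole construction takes time $(d2^k)^{O(1)}$, and Theorem 5 is proved. ■

### 5.5 The lower bound

Call the task of distinguishing the two cases of Theorem 5 the *growth problem*.

**Corollary 6** *Fix $\sigma\in(0,1)$.*

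1. *Under ETH there is $\alpha>0$ such that, for every fixed $N\ge2$, the growth problem on $N$ stocks cannot be solved in time $2^{\alpha N\log^3T}L^{O(1)}$.*
2. *When $N$ is part of the input, the growth problem is NP-hard.*

**Proof** For the first part, let $d=N-1$. Given a formula with $n$ variables, take the least $k$ with $dk^3\ge n$. For large $n$ we have $d\le2^k$ and $dk^3\le8n$. Thus $T,L\le2^{C'k}$ for a constant $C'$ independent of $N$, and

$$N\log^3T\le16C'^3n.$$

The supposed algorithm would decide satisfiability in time $2^{16\alpha C'^3n+o(n)}$. This contradicts ETH when $16\alpha C'^3<\alpha_0$.

For the second part, take $k=1$ and $d=n$. ■

An estimate of the best wealth within a factor $2^{\chi T/3}$ solves the growth problem for large $T$. So does an SCRP, with rational weights, whose wealth is within this factor of the best. Both tasks are therefore subject to Corollary 6. By Theorem 1, the lower bound is tight up to the constant in the exponent.

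# 6 Discussion and future research

Under ETH, the conjecture of Helmbold et al. is correct already for two stocks, and approximation is as hard as exact optimization up to a constant in the exponent. The commission has three roles in the proof. It forces the schedule to follow a prescribed graph, it lets the current wealth influence later choices, and it turns a tiny advantage into exponential growth.

Our markets need prices with many digits. We do not know the complexity when prices are integers bounded by a polynomial in $T$, or when they are randomly perturbed. For more than two stocks, we have also assumed one commission per rebalancing. A separate commission for each stock traded would reward small portfolios and would require a different analysis.

Finally, the lower bound concerns computing the best SCRP or its wealth. An investor who may change the target portfolio over time is not required to identify either one, so the limits on such investors are a separate question.
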